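\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A short proof of the singularity of the score function\\ in the diffusion model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Lu, Wang and Bal: away from the data manifold, the score of a diffusion model is asymptotic, as $t\to0$, to the displacement from the nearest point of the manifold divided by $t$. We write the Gaussian kernel as the $q$-th power of a fixed Gaussian and apply Jensen's inequality with the same exponent $q$. This bounds the error by a quotient of two $L^q$ norms, whose limit is explicit. The domain of integration is never decomposed, and no tail estimate or local expansion is needed. The proof applies to every data distribution, with no assumption on its moments or on the regularity of its support.
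\end{abstract}

\section{Introduction}

Diffusion models \cite{DDPM,SGM} produce samples by running a noising process backward in time. The drift of the backward process \cite{Anderson} contains the score $S(X,t)=-\nabla_X\log p(X,t)$, where $p(\cdot,t)$ is the density of the noised data. If the data lie on a submanifold $\Omega\subset\R^d$, this drift is unbounded near $t=0$. Lu, Wang and Bal \cite[Theorem 3.5]{LWB} identified the singularity: at a point $X\notin\Omega$ with a unique nearest point $y_X\in\Omega$,
\begin{align}\label{eq:main}
S(X,t)=\frac{X-y_X}{t}\,\big(1+o(1)\big),\qquad t\to0 .
\end{align}
This asymptotic is the basis of their conditional expectation model and of their sampling schedule.

Behind \eqref{eq:main} is the fact that a Gaussian-weighted mean of the data tends to $y_X$. The usual proof cuts the data into a near part and a far part and compares their weights. We instead bound the error by its $q$-th moment, with $q$ of order $1/t$. The $q$-th root erases the density, the dimension and the tails of the data, and leaves the supremum of an explicit function over the support.

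\medskip
\noindent\textbf{Main Contributions.} (1) We derive \eqref{eq:main} from the single inequality \eqref{eq:jensen} and two textbook limits: $L^q$ norms tend to the supremum, and Dini's theorem. Each limit is proved in a few lines where it is used. (2) The same lines prove the result for an arbitrary probability measure.

\medskip
\noindent\textbf{Discussion of Related Work.} The concentration of Gibbs measures at minimizers is classical \cite{Pincus,Hwang}, and the link between scores and projections also appears in \cite{Pidstrigach,PY}. The proof in \cite{LWB} splits both the numerator and the denominator of the weighted mean. It balances two radii against the drift of the kernel, controls the far part by a first moment of the data, and treats the near part in a chart. A remark there gives a second derivation by Laplace's method, for a nondegenerate minimum.

The closest later work is by Wan, Wang, Mishne and Wang \cite[Theorem 5.1 and Appendix D]{Wan}. They remove the manifold assumption for data with a finite second moment, again by splitting the integral, following \cite{Stanczuk}. For compactly supported data, points with several nearest points are treated in \cite[Section 4.4]{Wolf} and \cite[Theorem 2.1]{LZ}. The latter paper works with the locally uniform limit of $t\log p$, a Hessian bound, and the subdifferential of the squared distance. Rates of convergence, which we do not pursue, are obtained under geometric assumptions in \cite{Wan,AINR}.

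Thus the limit itself is known well beyond manifolds, and what we offer is the proof. It dispenses with the splitting, the separation estimate between near and far points, and the bound on the far part, which is where \cite{LWB} needs a moment. It uses no convergence theorem for gradients and no differentiability of the distance. Its ingredients are classical; in particular, the convergence of $L^q$ norms is the elementary case of the Laplace principle \cite[Section 4.3]{DZ}. We have not seen the reduction \eqref{eq:jensen} used for this problem.

\section{Background}\label{sec:background}

Let $X_0$ have law $p_{data}$, a Borel probability measure on $\R^d$. Its support $M$ is the set of points all of whose neighborhoods have positive mass. The set $M$ is closed, and $X_0\in M$ almost surely.

As in \cite{LWB}, the forward process is $dX_t=-\frac12X_t\,dt+dW_t$. For $t>0$ its density is
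\begin{align}\label{eq:density}
p(X,t)=\big(2\pi(1-e^{-t})\big)^{-d/2}\,
E\exp\Big(-\frac{\|X-e^{-t/2}X_0\|^2}{2(1-e^{-t})}\Big),
\end{align}
and we keep the sign convention $S=-\nabla_X\log p$ of that paper. Throughout, $X\in\R^d$ is a fixed point, $P$ and $E$ refer to $X_0\sim p_{data}$, and $\|\xi\|_{L^q}=(E|\xi|^q)^{1/q}$.

\section{Small-time analysis of the score}

We first write the score as a weighted mean. The results are stated in Section \ref{sec:singularity} and proved in Section \ref{sec:proofs}.

\subsection{The score as a weighted mean}

Set
\begin{align*}
R_t=e^{t/2}X-X_0\quad(t\ge0),\qquad \beta_t=\frac1{2(e^t-1)}\quad(t>0).
\end{align*}
The exponential in \eqref{eq:density} equals $e^{-\beta_t\|R_t\|^2}$. For fixed $t$ its gradient in $X$ is uniformly bounded, so we may differentiate under the expectation. This gives Tweedie's formula \cite{Efron} in the form
\begin{align}\label{eq:tweedie}
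S(X,t)=\frac{g(X,t)}{e^{t/2}-e^{-t/2}},\qquad
g(X,t)=\frac{E\big[R_t\,e^{-\beta_t\|R_t\|^2}\big]}{E\big[e^{-\beta_t\|R_t\|^2}\big]}.
\end{align}
Both integrands are bounded, so \eqref{eq:tweedie} holds for every $p_{data}$.

\subsection{Singularity of the score function}\label{sec:singularity}

In \cite{LWB}, $p_{data}$ is carried by a submanifold $\Omega\subset\R^d$ of dimension $n<d$, and there are two hypotheses.

\medskip
\noindent\textbf{(H1) Uniqueness.} A point $y_X\in\Omega$ is strictly closer to $X$ than every other point of $\overline\Omega$.

\medskip
\noindent\textbf{(H2) Local density.} Write $B_\eps=\{y\in\Omega:\|X-y\|<\|X-y_X\|+\eps\}$. For some $\eps_0>0$, the set $B_{\eps_0}$ has a coordinate chart in which $p_{data}$ has a smooth density lying between two positive constants.

\begin{theorem}[Singularity of the score; Lu, Wang and Bal]\label{thm:LWB}
If $X\notin\Omega$ and (H1), (H2) hold, then $tS(X,t)\to X-y_X\neq0$ as $t\to0$. That is, the score blows up according to \eqref{eq:main}.
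\end{theorem}

\begin{remark}\label{rem:closure}
In \cite{LWB}, (H1) is written with $\Omega$ in place of $\overline\Omega$. The two agree when $\Omega$ is closed, for instance when it is the support of the data. Otherwise the closure is implicit. The proof in \cite{LWB} uses that $B_\eps$ shrinks to $y_X$ as $\eps\to0$, and this implies (H1) as stated here, because every nearest point of $\overline\Omega$ lies in every $\overline{B_\eps}$. Appendix \ref{app:arc} shows that the conclusion can fail if the closure is ignored.
\end{remark}

We prove the following stronger statement.

\begin{theorem}[Arbitrary data]\label{thm:general}
Let $p_{data}$ be any Borel probability measure on $\R^d$. If $X$ has a unique nearest point $y_X$ in the support $M$, then $tS(X,t)\to X-y_X$ as $t\to0$.
\end{theorem}

\subsection{Proofs}\label{sec:proofs}

\noindent\textbf{Proof of Theorem \ref{thm:general}.}
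Let $v=X-y_X$. By \eqref{eq:tweedie}, we must show that $g(X,t)\to v$. Fix an integer $k\ge1$ and put
\begin{align*}
G(u)=e^{-k\|u\|^2},\qquad H(u)=\|u-v\|\,G(u),\qquad q=\beta_t/k .
\end{align*}
Then $g(X,t)$ is the mean of $R_t$ with weight $G(R_t)^q$, and $q\to\infty$ as $t\to0$. Once $q\ge1$, Jensen's inequality for the convex function $u\mapsto\|u-v\|^q$ gives
\begin{align}\label{eq:jensen}
\|g(X,t)-v\|\le
\bigg(\frac{E\big[\|R_t-v\|^q\,G(R_t)^q\big]}{E\big[G(R_t)^q\big]}\bigg)^{1/q}
=\frac{\|H(R_t)\|_{L^q}}{\|G(R_t)\|_{L^q}} .
\end{align}

\emph{Let $t\to0$.} For $F=G$ or $H$, the norm $\|F(R_t)\|_{L^q}$ tends to $m=\sup_{y\in M}F(X-y)$. Indeed, $F$ is bounded and uniformly continuous and $R_t-R_0=(e^{t/2}-1)X$, so replacing $R_t$ by $R_0$ changes the norm by $o(1)$. Moreover
\begin{align*}
c\,P\big(F(R_0)>c\big)^{1/q}\le\|F(R_0)\|_{L^q}\le m\qquad\text{for every }c<m,
\end{align*}
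and the probability is positive by the definition of $M$. Hence \eqref{eq:jensen} yields
\begin{align}\label{eq:sup}
\limsup_{t\to0}\|g(X,t)-v\|\le\sup_{y\in M}\varphi_k(y),\qquad
\varphi_k(y)=\|y-y_X\|\,e^{-k(\|X-y\|^2-\|X-y_X\|^2)} .
\end{align}

\emph{Let $k\to\infty$.} The functions $\varphi_k$ decrease to $0$ on $M$: the first factor vanishes at $y_X$, and the exponent is negative elsewhere. The convergence is uniform by Dini's argument: for $\eps>0$, the compact sets $\{y\in M:\varphi_k(y)\ge\eps\}$ are nested with empty intersection, so they are eventually empty. The left side of \eqref{eq:sup} does not depend on $k$, so it is zero. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:LWB}.}
By (H2), every neighborhood of $y_X$ has positive mass, so $y_X\in M\subset\overline\Omega$. By (H1), $y_X$ is then the unique point of $M$ nearest to $X$, and Theorem \ref{thm:general} applies. The limit is nonzero because $X\notin\Omega$. \qed

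\begin{remark}
Uniqueness can be dropped at no cost. Let $C$ be the closed convex hull of the vectors $X-y$, where $y$ ranges over the points of $M$ nearest to $X$. Replace $\|u-v\|$ in the proof by the convex Lipschitz function $\operatorname{dist}(u,C)$. The first factor of $\varphi_k$ becomes $\operatorname{dist}(X-y,C)$, which vanishes at every nearest point, and we obtain $\operatorname{dist}(tS(X,t),C)\to0$ for every $X$ and every $p_{data}$. For compactly supported data this follows from \cite[Theorem 2.1]{LZ}.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AINR} A.~Alieva, G.~Iyer, A.~Novikov and L.~Ryzhik. Support recovery of diffusion models under the manifold hypothesis. arXiv:2611.18738.

\bibitem{Anderson} B.~D.~O. Anderson. Reverse-time diffusion equation models. \emph{Stochastic Process. Appl.}, 12:313--326, 1982.

\bibitem{DZ} A.~Dembo and O.~Zeitouni. \emph{Large Deviations Techniques and Applications}. Springer, second edition, 1998.

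\bibitem{Efron} B.~Efron. Tweedie's formula and selection bias. \emph{J. Amer. Statist. Assoc.}, 106:1602--1614, 2011.

\bibitem{DDPM} J.~Ho, A.~Jain and P.~Abbeel. Denoising diffusion probabilistic models. In \emph{NeurIPS}, 2020.

\bibitem{Hwang} C.-R. Hwang. Laplace's method revisited: weak convergence of probability measures. \emph{Ann. Probab.}, 8:1177--1182, 1980.

\bibitem{LZ} K.~Liu and E.~Zuazua. Convergence of singular dynamics driven by mixed logarithmic heat gradients. arXiv:2605.12231.

\bibitem{LWB} Y.~Lu, Z.~Wang and G.~Bal. Mathematical analysis of singularities in the diffusion model under the submanifold assumption. arXiv:2301.07882.

\bibitem{PY} F.~Permenter and C.~Yuan. Interpreting and improving diffusion models from an optimization perspective. In \emph{ICML}, 2024.

\bibitem{Pidstrigach} J.~Pidstrigach. Score-based generative models detect manifolds. In \emph{NeurIPS}, 2022.

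\bibitem{Pincus} M.~Pincus. A closed form solution of certain programming problems. \emph{Oper. Res.}, 16:690--694, 1968.

\bibitem{SGM} Y.~Song, J.~Sohl-Dickstein, D.~P. Kingma, A.~Kumar, S.~Ermon and B.~Poole. Score-based generative modeling through stochastic differential equations. In \emph{ICLR}, 2021.

\bibitem{Stanczuk} J.~Stanczuk, G.~Batzolis, T.~Deveney and C.-B. Sch\"onlieb. Diffusion models encode the intrinsic dimension of data manifolds. In \emph{ICML}, 2024.

\bibitem{Wan} Z.~Wan, Q.~Wang, G.~Mishne and Y.~Wang. Elucidating flow matching ODE dynamics via data geometry and denoisers. arXiv:2412.18730.

\bibitem{Wolf} T.~Wolf, J.~Fadili, J.~Guo and R.~Y. He. Physics matters in PnP: recovery guarantees with the MMSE and NN denoisers. arXiv:2607.29525.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Distribution on an open arc}\label{app:arc}

This example supports Remark \ref{rem:closure} and is not used in the proofs. Take $d=2$, $X=0$ and $0<\eta<\eps_0<1$. Let $\Omega$ be the embedded arc
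\begin{align*}
y(z)=(1+\eta\sin^2z)(\cos z,\sin z),\qquad -\tfrac\pi2<z<\pi,
\end{align*}
and let $p_{data}$ be the law of $y(z)$ for uniformly distributed $z$. Then $B_{\eps_0}=\Omega$ and (H2) holds. The only point of $\Omega$ nearest to $X$ is $y_X=(1,0)$, but $\overline\Omega$ contains a second one, $(-1,0)$.

The weight $e^{-\beta_t\|y(z)\|^2}$ in \eqref{eq:tweedie} is even and $\pi$-periodic in $z$. So each of the intervals $(-\frac\pi2,0)$, $(0,\frac\pi2)$ and $(\frac\pi2,\pi)$ carries one third of the total weight. Since $y(z+\pi)=-y(z)$, the first and third intervals cancel in the numerator of $g$. Therefore, for all $t>0$,
\begin{align*}
\|g(0,t)\|\le\frac{1+\eta}{3}<1=\|X-y_X\|,
\end{align*}
and \eqref{eq:main} fails.

\end{document}
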